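# How Many Trees Replace a Feature-Set Taxonomy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Alarm clustering measures the similarity of alarms in tree-shaped taxonomies. The natural taxonomy on sets of string features is not a tree, and Julisch proposed to replicate such an attribute and give each replica its own tree. We ask how many replicas are needed. Suppose that every alarm carries exactly s out of F features, and that the dissipation of every possible cluster must be preserved within a factor D. For 1 < D ≤ s/4 and sufficiently large F, we prove that the answer is (s/(D−1))² log F, up to factors polylogarithmic in s and 1/(D−1). In a range where F is polynomial in s, we determine the answer up to a constant factor. The lower bound allows arbitrary trees and arbitrary encodings. For large D, the upper bound cannot be reached with paths alone.

## 1. Introduction

Julisch [13] summarizes a set of intrusion detection alarms by its *cover*, the most specific generalized alarm that matches all of them. The quality of the set is its *dissipation*, the average distance from its members to the cover. Both notions assume that the values of each attribute are arranged in a tree.

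String attributes break this assumption. A string is represented by a set of features, and a feature set is generalized by dropping features, which gives a directed acyclic graph (DAG). The remedy in [13, Section 2.4] is to replicate the attribute and prune each copy of the DAG to a tree. Its cost is not examined there, and the experiments retain one feature per string.

This paper asks what replication costs when every string retains s features. One replica per possible feature is enough. However, features are substrings, so the number F of possible features can be enormous. We therefore look for a few trees, fixed before any log is seen, that preserve all dissipations within a factor D.

It is not enough to preserve distances between pairs. Take s+1 features and s+1 alarms, each lacking a different feature. Any two of these alarms have dissipation 1. Together they share no feature and have dissipation s.

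Our contribution has three parts. Write τ = s/(D−1), and assume that 1 < D ≤ s/4 and F is sufficiently large.

- Every scheme needs Ω(τ² log F / log(s+τ)) replicas.
- For D ≤ √s, there is a simple scheme with O(τ² log F) replicas, all of them paths.
- Over the whole range of D, O(τ² log² s · log F) replicas suffice if the trees may branch.

We also show that exact preservation takes F replicas, and that pruning with unit edge lengths gains almost nothing from replication when F ≫ s.

### 1.1. Related Work

Julisch later adapted his clustering heuristic to DAGs [14]. We know of no earlier study of the number of trees needed to approximate dissipation. Exact embeddings into products of trees are governed by a colouring problem [2, 7], and Proposition 1 is an elementary instance of that principle.

The closest earlier lower bound is that of Bryant and Tupper [5, Proposition 14], for embeddings of multi-way distances into ℓ₁. Applied to the example above, their argument shows that s/D replicas are needed. Our bound is quadratic in s/D and grows with F. If only pairs of alarms matter, O(s log F/ε²) paths give distortion 1+ε [4]. Thus clusters cost almost a factor s more than pairs.

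Recent work gives compact representations of reachability in DAGs [12] and of the intersection probabilities of a fixed distribution on sets [8]. Neither addresses the distance from a cluster to its cover.

We borrow several tools.

- The paths of Section 3.1 form a count-min sketch [9] built from superimposed codes [15]. For D close to 1, our upper bound is a direct use of these ideas.
- Section 3.2 uses exponential clocks [6] in the spirit of locality-sensitive hashing [1]. It then follows Beck's strategy [3] of repairing small components of failures.
- Lemma 6 adapts the private-subset argument for cover-free families [11, 17] and its relatives for order dimension [10, 16].

The classical bounds in the last item concern exact containment, which a scheme with large distortion need not preserve. Our main new steps are to extract a cover-free structure from such a scheme and to construct the branching trees.

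### 1.2. Paper Overview

Section 2 defines replication schemes and states the main theorem. Section 3 gives the constructions. Section 4 compares the bounds, and Section 5 concludes. The lower bound is proved in Appendix A.

## 2. A Framework for Replication

### 2.1. Notation

Throughout, s ≥ 2 and F ≥ 2s, and log is to base 2. Let X be the family of s-element subsets of [F] = {1,…,F}, with the metric d(a,b) = |a∖b|.

A *cluster* S is a finite nonempty multiset over X. We use multisets because different alarms can carry the same features. The cover of S in the DAG is ⋂S. For a ∈ S, put

$$\delta(a,S)=\Big|a\setminus\bigcap S\Big|,\qquad \Delta(S)=\frac1{|S|}\sum_{a\in S}\delta(a,S).$$

Thus Δ is the dissipation of [13]. Note that d(a,b) ≤ δ(a,S) ≤ s for all a,b ∈ S.

A *scheme* with r replicas consists of r rooted trees with positive edge lengths, together with a map from X to the nodes of each tree. Let N(a) be the set of edges on the r paths from the roots to the images of a. Write len for the total length of an edge set. The distance from a to the cover of S in the replicated attributes is

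$$\delta'(a,S)=\operatorname{len}\Big(N(a)\setminus\bigcap_{b\in S}N(b)\Big).$$

Let Δ′(S) be its average over a ∈ S. Enlarging S cannot decrease δ′(a,S). When schemes are used side by side, their values of δ′ add.

Our constructions have rational edge lengths. Scaling and subdividing all edges therefore yields the unit lengths of [13].

### 2.2. Distortion and the Number of Replicas

**Definition 1 (Distortion).** A scheme has *distortion at most D* if, after all its lengths are scaled by a common factor, Δ(S) ≤ Δ′(S) ≤ DΔ(S) for every cluster S. Let r(F,s,D) be the least number of replicas in such a scheme.

Dissipation is additive over attributes. Hence, in any log and with any other attributes present, an optimal alarm cluster under the scaled scheme is a D-approximate alarm cluster under the DAG.

**Lemma 1.** The inequalities of Definition 1 are equivalent to

$$\delta(a,S)\le\delta'(a,S)\le D\,\delta(a,S)\qquad\text{for all }S\text{ and all }a\in S.\tag{1}$$

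*Proof:* Averaging (1) gives one direction. For the other, let the multiplicity of a in S tend to infinity. The covers do not change, and the two averages tend to δ(a,S) and δ′(a,S). □

**Theorem 1.** Let F ≥ 2s, 1 < D ≤ s/4 and τ = s/(D−1). With absolute implied constants,

$$\text{(a)}\quad r(F,s,D)=\Omega\Big(\min\Big\{\frac FD,\ \frac{\tau^2\log F}{\log(s+\tau)}\Big\}\Big),$$

$$\text{(b)}\quad r(F,s,D)=O\Big(\tau^2\min\Big\{\log F,\ \Big\lceil\frac{\log F}{\log\tau}\Big\rceil^2\Big\}+s\log F\Big),$$

$$\text{(c)}\quad r(F,s,D)=O\big(\tau^2\log^2 s\,\log F+s\big).$$

*Proof:* Parts (b) and (c) are proved in Sections 3.1 and 3.2. Part (a) is proved in Appendix A. □

### 2.3. Exact and Pruned Replicas

For |T| ≤ s, let Star(T) = {a ∈ X : a ⊇ T}, whose cover is T. Let N(T) be the intersection of the sets N(a) over a ∈ Star(T). In each tree, N(T) is a path starting at the root, and T ⊆ T′ implies N(T) ⊆ N(T′). If (1) holds, then

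$$s-|T|\le \operatorname{len}(N(a)\setminus N(T))\le D\,(s-|T|)\qquad\text{for }a\in\operatorname{Star}(T).\tag{2}$$

**Proposition 1.** r(F,s,1) = F.

*Proof:* For the upper bound, give each feature f a tree with one unit edge. Map a to the leaf if f ∈ a and to the root otherwise.

Conversely, assume (1) with D = 1. By (2), each N({f}) extends beyond N(∅) in some tree. Let f ≠ g and a ⊇ {f,g}. The cluster Star({f}) ∪ Star({g}) has empty cover, so (1) and (2) give N({f}) ∩ N({g}) = N(∅).

In each tree, N({f}) and N({g}) are initial segments of the path to a. Hence they cannot both extend beyond N(∅) in the same tree. □

A *pruned replica* has as nodes all feature sets of size at most s. Each nonempty set keeps one parent, obtained by dropping one feature. Edges have unit length, and each a ∈ X is mapped to itself. One pruned replica has distortion at most s, because the common ancestors of S are subsets of ⋂S.

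**Proposition 2.** Any number of pruned replicas has distortion at least s(1−γ), where γ = (s−1)/(F−s+2).

*Proof:* In one replica, call an (s−1)-set R *kept* if all of Star(R) lies below one child {f} of the root. Then f ∈ R.

The map R ↦ R∖{f} is injective on kept sets. Indeed, if R∖{f} = R′∖{f′} with R ≠ R′, then f ≠ f′, and the s-set R ∪ R′ lies below both {f} and {f′}. So the fraction of kept sets is at most $\binom F{s-2}/\binom F{s-1}=\gamma$.

With r replicas, some R is therefore kept in at most γr of them. It has Δ′(Star(R)) ≥ (1−γ)rs and Δ(Star(R)) = 1. On the other hand, Δ′(X) ≤ rs and Δ(X) = s. □

## 3. Constructions for Replication

### 3.1. Counting Replicas

Let h₁,…,h_m be maps from [F] to [q]. Their *counting scheme* has one path for each pair (i,β) ∈ [m]×[q], with edges of length 1/m. On this path, a lies |{f ∈ a : h_i(f) = β}| edges below the root.

Every counting scheme satisfies δ′ ≤ δ. Indeed, on each path, the count of every b ∈ S is at least the count of ⋂S.

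For a lower bound on δ′, we first treat clusters that stay close to a.

**Lemma 2.** Let t ≥ 1 be an integer, let 0 < η < 1, and put y = 2t/η. There is a counting scheme with O(y² min{log F, ⌈log F/log y⌉²}) replicas such that

$$\delta'(a,S)\ge(1-\eta)\min\{t,\delta(a,S)\}$$

whenever a ∈ S and d(a,b) ≤ t for all b ∈ S.

*Proof:* We use maps under which any two features collide at most m/y times. There are two standard choices.

- Take random maps with q = ⌈2y⌉ and m = ⌈12y ln F⌉. By Chernoff's bound, a given pair fails with probability at most e^{−m/(6y)} ≤ F^{−2}.
- Put k = ⌈log F/log y⌉, and let m = q be a prime between ky and 2⌈ky⌉. Give the features distinct polynomials of degree less than k over 𝔽_q, and let h_i evaluate at i.

Choose Z ⊆ a∖⋂S of size min{t, δ(a,S)}. For each f ∈ Z, choose b_f ∈ S with f ∉ b_f. The set (Z∖{f}) ∪ (b_f∖a) has fewer than 2t elements. So for at least (1−η)m indices i, the feature f collides with none of them.

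For each such i, the count of b_f on the path (i,h_i(f)) is smaller than that of a. Different pairs (i,f) obtained in this way give different paths, and each of these paths contributes at least 1/m to δ′(a,S). □

**Lemma 3.** Let 1 ≤ t ≤ V ≤ s be integers. There is a counting scheme with O(V log F) replicas such that δ′(a,{a,b}) ≥ t/4 whenever t ≤ d(a,b) ≤ V.

*Proof:* Take random maps with q = 48t and m = ⌈(2V log F+1)/t⌉. Fix A = a∖b and B = b∖a. Hold back t features of A and reveal all other hash values. For each i, consider the vector in ℤ^q of the counts of A revealed so far minus the counts of B.

If this vector has at least 2t nonzero entries, then at least t of them survive the insertion of the held-back features.

Otherwise, insert these features one at a time. Call an insertion a *miss* if it lands on an entry that was initially nonzero or has already been hit. A miss has conditional probability at most 3t/q = 1/16. Every other insertion leaves a positive entry of its own.

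Over all i, the probability of at least mt/2 misses is at most 2^{mt}16^{−mt/2} = 2^{−mt}. There are at most F^{2V} < 2^{mt} pairs (A,B). So some choice of maps leaves at least mt/2 nonzero entries for every pair. Each final vector sums to zero, so the positive entries sum to at least mt/4. □

We now use Lemma 2 with η = 1/2 side by side with Lemma 3. Since min{t,δ} ≥ tδ/s, we obtain the following.

**Lemma 4.** For integers 1 ≤ t ≤ V ≤ s, there is a scheme of O((t²+V) log F) paths with δ′ ≤ 2δ, such that

$$\delta'(a,S)\ge\frac{t}{4s}\,\delta(a,S)$$

whenever a ∈ S and d(a,b) ≤ V for all b ∈ S.

*Proof of Theorem 1(b):* If D ≤ 8, apply Lemma 2 with t = s and η = 1−1/D. If D > 8, apply Lemma 4 with t = ⌈8s/D⌉ and V = s. In both cases the parameter y of Lemma 2 satisfies τ ≤ y = O(τ). The sizes in Lemmas 2 and 3 give the claim. □

### 3.2. Branching Replicas

When D exceeds √s, the term s log F in Theorem 1(b) dominates. It comes from separating distant alarms. We now separate them with random partitions instead. These partitions may fail at some alarms, but each connected region of failure will use essentially only 4s features. The same 4s additional trees can then repair all regions at once.

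For D < 20, part (c) follows from part (b). Assume D ≥ 20 and put

$$t=\lceil 20s/D\rceil,\quad n=\lceil\log s\rceil+17,\quad w=2^{19}nt,\quad v=4w^2,\quad \sigma=2^9t.$$

Then t ≤ s and v = O(τ² log² s). If 2v ≥ s, Lemma 4 with V = s proves part (c). So assume 2v < s, and let

$$m=\lceil16s+12v\log F\rceil+1.$$

**A random partition.** Choose independent uniformly random sets Y₁,…,Y_n ⊆ [F]. The *seed* of a is

$$\kappa(a)=\big(\lfloor|a\cap Y_1|/w\rfloor,\dots,\lfloor|a\cap Y_n|/w\rfloor\big).$$

For every possible seed κ and every U ⊆ [F], choose an independent exponential variable E_{κ,U} of mean 1. The *winner* U_κ(a) is the set U that minimizes E_{κ,U}·e^{−|a∩U|/σ}. Partition X according to the pair (κ(a), U_{κ(a)}(a)). The seeds will make failures at different places independent.

We need two estimates, for fixed κ, a and b:

$$\Pr[\,U_\kappa\text{ is not constant within distance }t\text{ of }a\,]\le2^{-8},\tag{3}$$

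$$\Pr[\,U_\kappa(a)=U_\kappa(b)\,]\le e^{-d(a,b)/(20\sigma^2)}.\tag{4}$$

For (3), put λ_U = e^{|a∩U|/σ} and Λ = Σ_U λ_U. The probability that U beats all competitors by a factor e^{2t/σ} is

$$\frac{\lambda_U}{\lambda_U+e^{2t/\sigma}(\Lambda-\lambda_U)}\ge e^{-2t/\sigma}\frac{\lambda_U}{\Lambda}.$$

So some U does this with probability at least e^{−2t/σ} ≥ 1−2^{−8}. Moving a by distance at most t changes each λ_U by a factor at most e^{t/σ}, so this U remains the winner.

For (4), let P_a be the distribution of U_κ(a), so that P_a(U) = λ_U/Λ. It includes features independently. Those in a have probability (1+θ)/2, where θ = tanh(1/(2σ)) ≥ 0.46/σ, and the others have probability 1/2. With ℓ = d(a,b), the probability in (4) is at most

$$\sum_U\min\{P_a(U),P_b(U)\}\le\sum_U\sqrt{P_a(U)P_b(U)}=\Big(\frac{1+\sqrt{1-\theta^2}}2\Big)^{\ell}\le e^{-\ell\theta^2/4}.$$

This proves (4).

**The regions of failure.** Take m independent copies of the partition. A partition *pads* a if the block of a contains every set within distance t of a. Call a *good* if, for every b with d(a,b) ≥ v, at least m/4 partitions both pad a and separate it from b. Otherwise call a *bad*.

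Join two bad sets if their distance is at most 2t. The connected components of this graph are the *regions*.

**Lemma 5.** With positive probability, every region Q has a set W_Q of at most 4s features such that |a∖W_Q| < v for all a ∈ Q.

*Proof:* Let L = ⌈s/v⌉. A *trail* is a sequence a₀,…,a_L in X in which each a_i with i ≥ 1 has between v and 2v features outside a₀ ∪ … ∪ a_{i−1}. It uses at most s+2vL ≤ 4s features. Hence the number of trails is at most

$$F^s\big(2^{4s}F^{2v}\big)^L\le\big(2^{4s}F^{3v}\big)^L<2^{mL/4}.\tag{5}$$

Given a region Q, choose a₀ ∈ Q and put W = a₀. While some member of Q has at least v features outside W, walk to it from a₀ within Q. The first set on the walk with at least v features outside W has fewer than v+2t ≤ 2v of them. Append this set to the sequence and add its features to W.

If the process stops before L steps, then W is the required set. Otherwise it produces a trail of bad sets. By (5), it suffices to show that a fixed trail consists of bad sets with probability at most 2^{−mL/4}.

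Fix a trail. Call (i,j) ∈ [L]×[m] *spoiled* if, in copy j, one of the following holds:

- the seed of a_i equals that of some a_{i′} with 1 ≤ i′ < i;
- some count |a_i ∩ Y_k| is congruent modulo w to one of −t,…,t−1.

Reveal the sets Y_k feature by feature along the trail. Given the past, the n counts of a_i are independent. Each is a constant plus a binomial variable with at least v fair trials, so it takes no value with probability above 1/√v = 1/(2w). Thus any given seed has probability at most 2^{−n}.

Moreover, each residue class modulo w has probability at most 2/w. Indeed, at most two points of the class are at distance less than w from a fixed mode. By unimodality, every other point has at most the average probability of the w consecutive values leading from it toward that mode, and these windows are disjoint.

So (i,j) is spoiled with conditional probability at most L2^{−n} + 4nt/w ≤ 2^{−16}. The probability of at least mL/8 spoiled pairs is therefore at most 2^{mL}2^{−2mL} = 2^{−mL}.

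Now fix all the sets Y_k, with fewer than mL/8 spoiled pairs. At least L/2 indices i have at least 3m/4 unspoiled copies. Take such an index. In each unspoiled copy, the seed has a constant value κ within distance t of a_i, and we consider the function U_κ of that copy. If a_i is bad, one of two events occurs:

1. In at least m/4 unspoiled copies, U_κ is not constant within distance t of a_i.
2. For some b with d(a_i,b) ≥ v, we have U_κ(b) = U_κ(a_i) in at least m/4 unspoiled copies.

Indeed, if neither occurs, then for every such b at least m/4 unspoiled copies pad a_i and have U_κ(b) ≠ U_κ(a_i). These copies separate b from a_i, whether or not b has seed κ.

By (3), the first event has probability at most 2^m(2^{−8})^{m/4} = 2^{−m}. By (4), the second has probability at most

$$\sum_{\ell\ge v}F^{2\ell}\,2^m\,e^{-\ell m/(80\sigma^2)}\le\sum_{\ell\ge v}F^{2\ell}\,2^m\,F^{-3\ell}e^{-2m}\le2^{-m},$$

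where we used m ≥ 480σ² ln F and v ≥ 320σ².

Within one copy, different unspoiled pairs have different seeds. The events for different indices i therefore depend on disjoint families of exponential variables and are independent. Altogether, the trail consists of bad sets with probability at most

$$2^{-mL}+2^{(1-m)L/2}\le2^{-mL/4}.\qquad\square$$

*Proof of Theorem 1(c):* Fix partitions as in Lemma 5. A *spider* is a tree made of paths, called legs, that share only the root. We use three groups of replicas.

*Counting replicas.* Take the scheme of Lemma 4 with V = 2v. It contributes at most 2δ(a,S) to δ′(a,S).

*Partition replicas.* Each of the m partitions gives a spider with one leg per block and edges of length 1/m. A set a in block B lies on the leg of B, at min{t, d(a,X∖B)} edges from the root.

For any b, the lowest common ancestor of a and b is at most d(a,b) edges above a. In a single tree, the distance from a to the cover of S is the largest of these distances over b ∈ S. So this group contributes at most δ(a,S).

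*Repair replicas.* Number the features of each W_Q. Take 4s spiders, each with one leg per region and edges of length 1/s. A set a satisfies d(a,Q) < t for at most one region Q. If there is such a region and a contains the k-th feature of W_Q, place a in spider k on the leg of Q, at t−d(a,Q) edges from the root. In all other cases place a at the root.

A spider contributes to δ′(a,S) only if its feature belongs to a. If this feature lies in a∖⋂S, the contribution is at most t/s ≤ 1. If it lies in ⋂S, then the path to each b ∈ S contains exactly max{0, t−d(b,Q)} edges of the leg of Q. The contribution is then at most max_b d(a,b)/s ≤ δ(a,S)/s, and there are at most s such spiders. So this group contributes at most 2δ(a,S).

In total, δ′ ≤ 5δ. We claim that δ′(a,S) ≥ tδ(a,S)/(4s). If all of S lies within distance 2v of a, this is Lemma 4. Otherwise some b ∈ S has d(a,b) > 2v, and there are two cases.

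- If a is good, then at least m/4 partition replicas contribute t/m each, for a total of at least t/4.
- If a is bad, let Q be its region. Since δ(a,S) > 2v, at least half of the features in a∖⋂S belong to W_Q. Each of them is missing from some member of S, so its repair replica contributes t/s.

The distortion is thus at most 20s/t ≤ D. The number of replicas is O(v log F) + m + 4s = O(τ² log² s log F + s). □

## 4. Discussion

Table 1 collects the consequences of Theorem 1 and Section 2.3. The three middle rows assume 1 < D ≤ s/4.

**Table 1. The number of replicas, with τ = s/(D−1).**

| Distortion | Condition on F | Lower bound | Upper bound |
|---|---|---|---|
| D = 1 | F ≥ 2s | F | F |
| D ≤ √(s/log s) | Dτ² ≤ F ≤ s^C, with C fixed | Ω(τ²) | O_C(τ²) |
| D ≤ √s | F ≥ Dτ² log F | Ω(τ² log F/log(s+τ)) | O(τ² log F) |
| D ≤ s/4 | F ≥ Dτ² log F and log F ≥ D²/s | Ω(τ² log F/log(s+τ)) | O(τ² log² s log F) |
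| D ≥ s | F ≥ 2s | 1 | 1 |

Branching is necessary for the fourth row. Suppose that (1) holds and all r trees are paths rooted at an end. The depth vectors of the members of X then have pairwise ℓ₁ distances between 2 and 2Ds. Comparing volumes of balls gives $\binom Fs\le(2Ds+1)^r$, so

$$r\ge\frac{s\log(F/s)}{\log(2Ds+1)}.$$

For D = s/4 and F ≥ 2^s, a scheme of paths thus needs Ω(s log F/log s) replicas, whereas O(log² s log F) branching trees suffice.

The counting replicas are simple to evaluate, since each records how many features of an alarm fall into a fixed group. Theorem 1(c), in contrast, is an existence result. Its trees can be exponentially large, and we do not claim an efficient construction.

## 5. Conclusion & Future Work

We have determined, up to logarithmic factors, the cost of replacing the feature-set DAG by trees. For alarms with exactly s features, 1 < D ≤ s/4 and sufficiently large F, it is (s/(D−1))² log F replicas.

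Three questions remain open:

- Can the logarithmic gaps be closed? The gap in the third row of Table 1 has the same form as the classical gap for cover-free families.
- What is the answer when D ≫ √s and F is polynomial in s? Our bounds do not match there.
- How many replicas are needed if only the clusters of one given log must be preserved?

## A. Lower Bound on the Number of Replicas

For vectors x_f ∈ [0,∞)^r and a set B of indices, define the *residual*

$$\operatorname{res}(f,B)=\sum_{j=1}^r\Big(x_f(j)-\max_{g\in B}x_g(j)\Big)_+ ,$$

where an empty maximum is 0. We first show that large residuals force a large dimension. We then find vectors with large residuals inside any scheme.

**Lemma 6.** Let (x_f)_{f∈I} be n vectors in [0,∞)^r with ‖x_f‖₁ ≤ s, and let 1 ≤ k ≤ n/2 be an integer. Suppose that res(f,B) ≥ 1/8 whenever f ∈ I, B ⊆ I∖{f} and |B| ≤ 2k. Then either r ≥ n/4, or both

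$$r>\frac{k^2}2\qquad\text{and}\qquad r\ge\frac{k^2\log(n/4)}{4\log(100k^4s)}.$$

*Proof:* For a k-set B₀ ⊆ I and f ∈ I∖B₀, let J_f be the set of coordinates in which x_f strictly exceeds every x_g with g ∈ B₀. If B₀ and f are random, a given coordinate lies in J_f with probability at most 1/(k+1).

By averaging and Markov's inequality, we can fix B₀ so that at least (n−k)/2 ≥ n/4 indices f ∉ B₀ have |J_f| ≤ 2r/k. Call these indices *light*. For each light f, split J_f into at most k pieces of size at most p = ⌈2r/k²⌉.

Suppose that p = 1. Then each light f is the unique maximizer over I in some coordinate. Otherwise, adding one index to B₀ for each coordinate of J_f would make the residual zero. Hence r ≥ n/4.

Suppose that p ≥ 2, so that r > k²/2 and p ≤ 4r/k². Put y_f = ⌊8r·x_f⌋, rounded coordinatewise. Each light f has a piece P on which y_f differs from every other y_g. Otherwise, adding one agreeing index to B₀ for each piece would make the residual less than r/(8r) = 1/8.

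The pair (P, y_f|_P) therefore determines f. Since y_f has sum at most 8rs and r/p ≤ k²/2, counting such pairs gives

$$\frac n4\le\binom{r+p}p\binom{8rs+p}p\le\Big(e^2\big(\tfrac{k^2}2+1\big)(4k^2s+1)\Big)^p\le(100k^4s)^{4r/k^2}.\qquad\square$$

*Proof of Theorem 1(a):* Take a scheme with r replicas that satisfies (1). Put ε = D−1 and t₀ = ⌊s/(4D)⌋ ≥ 1.

**Step 1: choosing a level.** Let μ_u be the average of len N(T) over all u-sets T. By (2), we have s−u ≤ μ_s−μ_u ≤ D(s−u). Hence μ_{s−t₀} − μ_{s−2t₀} ≤ (2D−1)t₀. So there is an integer t with t₀ < t ≤ 2t₀ and

$$\mu_{s-t+1}-\mu_{s-t}\le1+2\varepsilon.\tag{6}$$

Note that t ≥ 2 and s/(4D) < t ≤ s/(2D).

**Step 2: from trees to vectors.** Fix an (s−t)-set R. For f ∉ R, let x_f(j) be the length of the part of N(R∪{f})∖N(R) in tree j. By (2), ‖x_f‖₁ ≤ Dt ≤ s.

Since t ≥ 2, any two sets R∪{f} and R∪{g} lie in a common member of X. Their paths are therefore nested in every tree, however much that tree branches. It follows that, for B ⊆ [F]∖(R∪{f}),

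$$\operatorname{res}(f,B)=\operatorname{len}\Big(N(R\cup\{f\})\setminus\Big(N(R)\cup\bigcup_{g\in B}N(R\cup\{g\})\Big)\Big).\tag{7}$$

Let ρ_k(R,f) be the minimum of (7) over such sets B with |B| ≤ k. The difference ρ₀−ρ_k is the largest length that k other features can cover, so it is subadditive in k. Thus, for every integer z ≥ 1,

$$\rho_{zt}\ge\rho_t-(z-1)(\rho_0-\rho_t).\tag{8}$$

Below, expectations refer to a uniformly random pair (R,f) with f ∉ R. By (6), 𝔼ρ₀ ≤ 1+2ε.

**Step 3: a cluster with empty cover.** Fix a set T of size u = s−t+1 and a set a ∈ Star(T). For each f ∈ T, there is a b_f ∈ X with f ∉ b_f and

$$\operatorname{len}(N(T)\setminus N(b_f))\le\min\{\rho_t(T\setminus\{f\},f),\,D\}.$$

To reach the first bound, add a minimizing set B to T∖{f}, fill up to size s without using f, and apply (7). To reach the second, replace f in a by a feature outside a and apply (1) to the resulting pair.

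The cluster S = Star(T) ∪ {b_f : f ∈ T} has empty cover. Hence

$$s\le\delta'(a,S)\le\operatorname{len}(N(a)\setminus N(T))+\sum_{f\in T}\operatorname{len}(N(T)\setminus N(b_f)).$$

The first term on the right is at most D(t−1) by (2), and s−D(t−1) = u−ε(t−1). Also (t−1)/u ≤ 1/(2D−1). Dividing by u and averaging over T gives

$$\mathbb E\min\{\rho_t,D\}\ge1-\frac{\varepsilon}{1+2\varepsilon}\ge\max\Big\{1-\varepsilon,\ \frac12\Big\}.\tag{9}$$

In particular, 𝔼(ρ₀−ρ_t) ≤ 3ε.

**Step 4: amplification.** Put z = 1+⌊1/(12ε)⌋ and K = zt. Since z ≥ max{1, 1/(12ε)} ≥ D/(13ε), we have

$$\max\{2,\ \tau/52\}\le K\le s+\tau.$$

By (8) and (9),

$$\mathbb E\min\{\rho_K,D\}\ge\frac12-\frac{3\varepsilon}{12\varepsilon}=\frac14.$$

So for some R, at least a fraction 1/(8D) of the features f ∉ R have ρ_K(R,f) ≥ 1/8. Let I be the set of these features. Its size n is at least F/(16D).

**Step 5: counting.** If n = 1, then r ≥ 1 ≥ F/(16D). Otherwise apply Lemma 6 with k = ⌊min{K,n}/2⌋. Its first alternative gives r = Ω(F/D). So does its second alternative when n ≤ K, because then r > k²/2 ≥ n/6.

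In the remaining case, the second alternative holds with τ/156 ≤ k ≤ s+τ. If F ≥ 256s², then n/4 ≥ F/(16s) ≥ √F, and the lemma gives

$$r=\Omega\Big(\frac{\tau^2\log F}{\log(s+\tau)}\Big).$$

If F < 256s², then log F = O(log(s+τ)), and the same bound follows from r > k²/2. □
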